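# Nearly optimal propagation orders for monotone constraints on domains of at least logarithmic size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monotone constraint satisfaction problems are solved by repeatedly raising a violating variable (Woeginger, Oper. Res. Lett. 30 (2002) 9). We ask how much evaluation work this requires when we know which variables each black-box constraint reads. We consider *safe* algorithms, which evaluate only at points below the least solution. They include all worklist and chaotic iteration methods without widening.

We attach a combinatorial parameter $\Lambda$ to every dependency structure. Let $T$ be the cost of evaluating all $m$ constraints once. Then one fixed priority order solves every instance at cost $T+O(\Lambda\log T)$. If each of the $n$ domains has more than $4\lceil\log_2(n+1)\rceil$ elements, every deterministic safe algorithm needs $T+\Lambda/8$ in the worst case. If each domain has more than $m^3$ elements, an algorithm that learns its order while running, with polynomial overhead per evaluation, is within a factor $O(\log^3T)$ of this bound.

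*Keywords:* Constraint satisfaction; Least fixed point; Chaotic iteration; Worklist algorithm; Universal optimality; Lower bound

## 1. Introduction

We study systems of monotone lower bound constraints whose structure is known and whose functions are hidden. A *scheme* consists of

- a set $X$ of $n$ variables, where variable $i$ has domain $D_i=\{0,\dots,h_i\}$ with $h_i\ge1$;
- a set $C$ of $m$ constraints, where constraint $c$ has a *head* $\operatorname{hd}(c)\in X$, a *scope* $S_c\subseteq X$, and a positive integer *cost* $w_c$.

We say that $c$ *reads* the variables in $S_c$. For $A\subseteq C$ let $w(A)$ be its total cost, and put $T=w(C)$. We assume that every variable is the head of some constraint, so that $n\le m\le T$. We write $h=\min_i h_i$, $d=\sum_i|D_i|$ and $\ell=\lceil\log(n+1)\rceil$. Logarithms are binary, and asymptotic statements assume $m\ge2$.

An *instance* supplies for every $c$ a monotone function $f_c$ of the variables in $S_c$, with values in $D_{\operatorname{hd}(c)}\cup\{+\infty\}$. One must decide whether some $x\in\prod_iD_i$ satisfies $f_c(x)\le x_{\operatorname{hd}(c)}$ for all $c$. An algorithm knows the scheme, and pays $w_c$ for each evaluation of $f_c$. Up to rounding function values into the domains, this is the problem MON-CSP of type (P1) of Woeginger [16]. A feasible instance has a least solution $x^*$.

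The algorithm of [16] raises an unspecified violating variable and has cost $O(dT)$. Example 7 of [16] shows that this is optimal for one variable and one constraint. What is optimal for the other schemes, and how should the next constraint be chosen?

We answer this for the algorithms that obey the invariant in Lemma 4 of [16]. A correct deterministic algorithm is *safe* if, on every feasible instance, it evaluates each $f_c$ only at points that are at most $x^*$ on $S_c$. It may choose its evaluations adaptively and with unlimited computation. Let $\mathrm{opt}$ be the smallest worst-case cost of a safe algorithm on the given scheme.

The *dependency digraph* on $X$ has an arc $j\to i$ whenever a constraint with head $i$ reads $j$. A *cascade for $c$* is a set $K\subseteq X$ that contains $\operatorname{hd}(c)$ and whose members are all reachable from $\operatorname{hd}(c)$ within $K$. Let $R(K)$ be the set of constraints that read some variable of $K$.

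Consider a linear order $\preceq$ on $C$ and *prices* $p_i\ge0$ on the variables, and write $p(K)=\sum_{i\in K}p_i$. A *witness* is a constraint $c$ together with a cascade $K$ for $c$ such that
$$w(\{c'\in R(K):c'\preceq c\})>p(K).$$
The pair $(\preceq,p)$ is *valid* if it has no witness. In words, if an increase caused by $c$ spreads through $K$, then $K$ must pay for all the constraints up to $c$ that it disturbs. Define
$$\Lambda=\min\Big\{\sum_i h_ip_i:\ (\preceq,p)\text{ is valid}\Big\},\qquad \kappa=4\lceil\log T\rceil+1 .$$
The *priority algorithm* for an order always evaluates the first constraint that may be violated; see Fig. 1.

**Theorem 1** (Fixed priorities). *The following statements hold for every scheme.*

(a) *For some order, the priority algorithm has cost at most $T+\kappa\Lambda$ on every instance.*

(b) *If $h\ge4\ell$, then $\mathrm{opt}\ge T+\Lambda/8$. Hence that order is optimal among deterministic safe algorithms up to a factor $O(\log T)$.*

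(c) *If $h\ge16n\ell$, then every probability distribution over safe algorithms has expected cost at least $\max\{T,\Lambda/48\}$ on some instance.*

**Theorem 2** (Finding the order).

(a) *There is a safe algorithm of cost $O(\Lambda\log^3T+m^3T\log T)$ whose time per evaluation is polynomial in the binary size of the scheme. If $h\ge m^3$, its cost is $O(\log^3T)\cdot\mathrm{opt}$.*

(b) *For every integer $r\ge2$, one can compute from the scheme, in time $T^{O(r)}(\log d)^{O(1)}$, an order for which the priority algorithm has cost $T+O(r^3T^{1/r}\log^3T)\Lambda$. If $h\ge4\ell$, this gives a factor $O(T^\varepsilon)$ over $\mathrm{opt}$ in time polynomial in $T$ and $\log d$, and a factor $O(\log^6T)$ in quasi-polynomial time.*

The restriction to safe algorithms cannot be dropped (Example 9). We do not know whether fixed orders remain nearly optimal on very small domains, such as Boolean ones. We also do not know whether the factor $\log T$ between fixed orders and adaptive algorithms is necessary.

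We next compare these results with earlier work. Worklist algorithms go back to Kildall [13] and Mackworth [14]; see Apt [2] for a general account. With any selection rule their cost is at most
$$T+\sum_i h_i\,w(R(\{i\})).\tag{1}$$
This corresponds to the prices $p_i=w(R(\{i\}))$, which are valid for every order.

The priority algorithm itself is standard [1,11,15], and its order is often taken from a depth-first search [11,12]. Bourdoncle [3] bounds the cost of nested iteration strategies in terms of nesting depths. These analyses give upper bounds, and we know of no earlier lower bound that nearly matches on every dependency structure. Eppstein [7] proves lower bounds for non-adaptive shortest path relaxation on particular families of graphs. Optimality on each graph separately is known as universal optimality; see Haeupler et al. [9]. Fast algorithms for finding *some* Tarski fixed point, such as [6], do not decide feasibility in our problem.

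The exponential prices in Sections 3 and 4 are adapted from fractional packing and covering algorithms [4,8]. Theorem 2(b) uses the directed Steiner tree algorithm of [5].

**Example 3.** Take two copies of the following digraph. It has a cycle $r_1\to\dots\to r_k\to r_1$, a path $o_1\to\dots\to o_k$, all arcs $r_i\to o_j$, and the arc $o_k\to r_1$. Add an arc from $o_k$ in each copy to $o_1$ in the other. Every vertex is a variable with domain $\{0,\dots,h\}$ and is the head of one constraint of cost 1, which reads its in-neighbors.

Order each copy as $r_2,\dots,r_k,r_1,o_1,\dots,o_k$. Put price $k$ on $r_1$, price $4k$ on $o_k$, and price 0 elsewhere. A cascade containing an $o_k$ pays for all constraints. Any other cascade for $c$ disturbs at most $k$ constraints up to $c$, and none unless it contains $r_1$. So $\Lambda\le10hk$, and this order has cost $O(hk\log k)$.

In contrast, (1) is of order $hk^2$, and so is the cost of every reverse postorder. Indeed, a depth-first search enters one copy at $o_1$, so reverse postorder puts the path of that copy before its cycle. On this cycle impose $r_1\ge\min\{r_k+1,h\}$ and $r_j\ge r_{j-1}$, and let all other functions be zero. Each of the $hk$ increases is then followed by $k$ useless evaluations.

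*Organization of the note:* Section 2 analyzes the priority algorithm. Section 3 contains the lower bounds. Section 4 applies the analysis to the problem of finding a good order. Section 5 treats symmetric and regular dependency digraphs.

## 2. Positive results

This section proves Theorem 1(a). The algorithm is given in Fig. 1. Constraints outside the list $L$ are always satisfied, and by monotonicity $x$ stays below every solution. So the algorithm is correct and safe.

```
1  Set x := 0 and L := C
2  While L is non-empty do
3      Remove the first constraint c from L; set i := hd(c), v := f_c(x)
4      If v = +∞ then output 'Infeasible' and stop
5      If v > x_i then set x_i := v and L := L ∪ R({i})
6  Output 'Feasible'
```
*Fig. 1. The priority algorithm for an order on $C$.*

We analyze a slightly more general process. A *run* for $\preceq$ starts with $L=C$ and has finitely many steps. Step $t$ removes the first constraint $c_t$ from $L$. It then chooses a set $K_t$, either empty or a cascade for $c_t$, and adds $R(K_t)$ to $L$. The *cost* of the run is $\sum_tw_{c_t}$, and its *price* is $P=\sum_tp(K_t)$. Put $\phi(t)=\sum_{r<t}p(K_r)$.

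A *window* is a pair $s<t$ with $c_t\preceq c_s$ and with $c_r\prec c_s$ for all $s<r<t$. We write $K_{s,t}=K_s\cup\dots\cup K_{t-1}$. The window is *bad* if $(c_s,K_{s,t})$ is a witness.

**Lemma 4.** *For every window $(s,t)$, the set $K_{s,t}$ is a cascade for $c_s$, and $c_{s+1},\dots,c_t\in R(K_{s,t})$.*

**Proof.** Just after the removal of $c_s$, the list contains no constraint $\preceq c_s$. Hence each $c_r$ with $s<r\le t$ was added in one of the steps $s,\dots,r-1$, and so it reads a variable of $K_{s,r}$. In particular $K_s\ne\emptyset$, and there is an arc from $K_{s,r}$ to $\operatorname{hd}(c_r)$. Thus if $K_{s,r}$ is a cascade for $c_s$, so is $K_{s,r}\cup K_r$. Induction on $r$ finishes the proof. □

**Lemma 5.** *Suppose that a run has no bad window, and let $u\le v$. The set of constraints that occur at least twice among $c_u,\dots,c_v$ has cost at most $\phi(v)-\phi(u)$.*

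**Proof.** Let $t\in(u,v]$ be a step whose constraint has already occurred in $[u,t)$. Let $s(t)$ be the last step in $[u,t)$ at which the $\preceq$-largest of $c_u,\dots,c_{t-1}$ occurs. Then $(s(t),t)$ is a window.

For each value $s$ that arises, keep the largest $t$ with $s(t)=s$. This window is not bad. By Lemma 4, the distinct constraints among $c_{s+1},\dots,c_t$ therefore have total cost at most $p(K_{s,t})\le\phi(t)-\phi(s)$.

The kept intervals $[s,t)$ are disjoint. Otherwise $s(t)<s(t')<t$ for some $t,t'$. This gives $c_{s(t')}\prec c_{s(t)}$, contrary to the definition of $s(t')$. Summing over the kept windows proves the claim. □

**Lemma 6.** *A run of price $P$ without bad windows has cost at most $T+\kappa P$.*

**Proof.** First occurrences cost at most $T$. Every other step $t$ forms a *repeat* $(s,t)$ with the previous occurrence $s$ of its constraint. The *gap* of this repeat is $\phi(t)-\phi(s)$, which is at least 1 by Lemma 5.

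The gaps of one constraint sum to at most $P$. So each constraint has at most $P/T$ repeats with gap at least $T$, and all such repeats together cost at most $P$.

Now fix $0\le j<\lceil\log T\rceil$, and consider the repeats with gap in $[2^j,2^{j+1})$. Group them by $k=\lfloor\phi(s)/2^{j+1}\rfloor$. A constraint has at most two repeats in group $k$. Both steps of such a repeat lie in
$$I_k=\{t:\ k2^{j+1}\le\phi(t)<(k+2)2^{j+1}\}.$$
By Lemma 5, a non-empty group $k$ costs at most $2(\phi(\max I_k)-\phi(\min I_k))$. The intervals $I_k$ with even $k$ are disjoint, and so are those with odd $k$. Hence the repeats for this $j$ cost at most $4P$. Summing over $j$ gives the lemma. □

**Proof of Theorem 1(a).** Take a valid pair that attains $\Lambda$. An execution of Fig. 1 is a run, with $K_t=\{i\}$ if step $t$ raises $x_i$ and $K_t=\emptyset$ otherwise. It has no bad window, and its price is at most $\sum_ih_ip_i=\Lambda$. Apply Lemma 6. □

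We will also need to split $\Lambda$ over the strong components $Y$ of the dependency digraph. Let $C_Y$ consist of the constraints with head in $Y$ that read a variable of $Y$. Call $Y$ *cyclic* if $C_Y\ne\emptyset$. Then $Y$ and $C_Y$, with scopes $S_c\cap Y$, form a scheme. We denote its parameters by $T_Y$ and $\Lambda_Y$.

**Lemma 7.** *We have $\Lambda=\sum_Y\Lambda_Y$, summed over the cyclic components. Moreover $\Lambda_Y\ge hT_Y$.*

**Proof.** A valid pair restricts to a valid pair on each cyclic component, so $\Lambda\ge\sum_Y\Lambda_Y$.

Conversely, list the components in topological order. For each $Y$, list first the constraints with head in $Y$ that are not in $C_Y$. Follow them by $C_Y$ in an optimal order, and use the corresponding prices on $Y$. All other prices are zero.

Let $K$ be a cascade for a constraint $c$ with head in $Y$. A constraint of $R(K)$ either has its head in a later component, or belongs to $C_Y$ and reads $K\cap Y$. If $c\notin C_Y$, none of them is $\preceq c$. If $c\in C_Y$, then $K\cap Y$ is a cascade in the scheme on $Y$, and it pays for those that are. So the pair is valid.

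Finally, $Y$ is a cascade for the last constraint of $C_Y$ in any order. This forces $p(Y)\ge T_Y$. □

## 3. Negative results

We now prove parts (b) and (c) of Theorem 1. Deleting variables from scopes only shrinks the set of instances. So we replace each $S_c$ by its intersection with the strong component of $\operatorname{hd}(c)$. By Lemma 7 this preserves $\Lambda$. What remains is a disjoint union of strongly connected schemes, together with constraints of empty scope.

We build instances $g$ from *rules*. A rule for $c$ is a pair $(y,a)$, where $y$ is a point on $S_c$. The value $g_c(x)$ is the largest $a$ over the rules $(y,a)$ for $c$ with $y\le x$, and it is 0 if there is no such rule. These functions are monotone. We also maintain a vector $z$. Initially $z=0$ and there are no rules.

Let $K$ be a cascade for $c$. List it as $i_1=\operatorname{hd}(c),i_2,\dots$, together with constraints $e_1=c,e_2,\dots$, so that for $r>1$ the constraint $e_r$ has head $i_r$ and reads an earlier variable of the list. To *play $K$ for $c$* means the following: for $r=1,2,\dots$, add the rule $(z|_{S_{e_r}},z_{i_r}+1)$ for $e_r$, and then increase $z_{i_r}$ by one. In both proofs we will check that $z$ stays within the domains.

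A constraint $c$ is *open* if no evaluation of $c$ at the current point $z|_{S_c}$ has been answered.

**Lemma 8.** *Suppose that all answers given so far to a safe algorithm agree with $g$.*

(i) *The least solution of $g$ is $z$. All evaluation points chosen so far, including a pending one, are at most $z$.*

(ii) *The algorithm does not stop while a constraint is open.*

(iii) *Playing $K$ for an open constraint changes no earlier answer. Open constraints stay open. All constraints of $R(K)$ become open, and remain so when a pending evaluation is answered.*

**Proof.** (i) No rule prescribes a value above $z$, so $z$ is a solution. By induction on the added rules, every solution is at least $z$. The history so far is that of the algorithm on $g$, so safety gives the second claim.

(ii) Let $c$ be open. Change $g_c$ to $+\infty$ at all points above or equal to $z|_{S_c}$. By (i), this alters no answer and makes the instance infeasible.

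(iii) Each $e_r$ is open when it receives its rule. This holds by assumption for $r=1$. For $r>1$, a variable that it reads has just exceeded its value in all earlier evaluations. Hence the new rule applies to no answered point. The remaining claims follow from (i), since $z$ increases on $K$ and decreases nowhere. □

We answer 0 for the constraints of empty scope. By Lemma 8(ii), each of them must be evaluated. On the cyclic components we run independent copies of the constructions below, and their costs add up. By Lemma 7 it suffices to describe one copy.

So from now on $X,C,T,\Lambda$ refer to one cyclic component, while $n,h,\ell$ keep their original values. Then $\Lambda>0$, the set $X$ is a cascade for every constraint, and $R(X)=C$. Define
$$q_i=2^{4\ell z_i/h_i},\qquad Q=\sum_{i\in X}q_i .$$
Initially $Q=|X|<2^\ell$. As long as $Q\le2^{4\ell}$, the vector $z$ lies in the domains. Since $h_i\ge4\ell$, we have $2^{4\ell/h_i}\le1+4\ell/h_i\le2$. So a play of $K$ at most doubles $Q$, and it increases $Q$ by at most
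$$4\ell\sum_{i\in K}q_i/h_i.\tag{2}$$

**Proof of Theorem 1(b).** The adversary works in $\ell$ stages. It maintains a list $L$ of open constraints, initially $L=C$. Let $Q_0$ be the value of $Q$ at the start of the current stage. The current prices are
$$p_i=\frac{\Lambda q_i}{2h_iQ_0}.$$
They do not decrease within a stage.

Suppose that the algorithm asks for an evaluation of $c$. If $c\in L$, the adversary removes $c$ from $L$. It then repeats the following two operations, as long as fewer than $\ell$ stages are complete and some cascade $K$ for $c$ has *gain* $w(R(K)\setminus L)>p(K)$.

1. Play $K$ for $c$, and add $R(K)$ to $L$.
2. If now $Q\ge2Q_0$, complete the stage: play $X$ for $c$, and set $L:=C$ and $Q_0:=Q$.

Finally, whether or not $c$ was in $L$, it answers according to $g$. Throughout the loop $c$ is open, as its evaluation is still pending. By Lemma 8, all answers agree with $g$, and $L$ is empty when the algorithm stops. Each stage multiplies $Q$ by at most 8. Hence $Q\le2^\ell8^\ell=2^{4\ell}$, as required.

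We claim that all $\ell$ stages are completed. Suppose instead that the algorithm stops during a stage. This stage began with $L=C$, so every constraint is removed during it. Order the constraints by the times of their last removals.

Consider the end of the loop that follows the last removal of $c$. No constraint $c'\preceq c$ is then in $L$, because it would have to be removed again. Since the loop has ended, every cascade $K$ for $c$ satisfies
$$w(\{c'\in R(K):c'\preceq c\})\le w(R(K)\setminus L)\le p(K).$$
Prices do not decrease afterwards, so this order and the final prices form a valid pair. But $\sum_ih_ip_i=\Lambda Q/(2Q_0)<\Lambda$, a contradiction.

By (2), a play in operation 1 increases $Q$ by at most $8\ell Q_0\,p(K)/\Lambda$, and $p(K)$ is below the gain of the play. In each stage these plays increase $Q$ by at least $Q_0$. So each stage has total gain at least $\Lambda/(8\ell)$. Every constraint that enters $L$ is later removed by an evaluation. The total cost is therefore at least $T+\Lambda/8$. □

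For part (c), the plays must be independent of the algorithm. A *core* for prices $p$ is a non-empty set $W\subseteq C$, with a cascade $K_c$ for each $c\in W$, such that
$$R_c:=R(K_c)\cap W\quad\text{satisfies}\quad w(R_c)>p(K_c).$$
If $\sum_ih_ip_i<\Lambda$, then a core exists. Otherwise every non-empty $W$ contains some $c$ with $w(R(K)\cap W)\le p(K)$ for all its cascades. Starting from $W=C$, placing such a $c$ last and deleting it repeatedly would give a valid order.

We also use an elementary fact. Let a non-empty set $A\subseteq C$ be listed in any fixed order, and pick $c'\in A$ with probability $w_{c'}/w(A)$. Then
$$\mathbb E\big[\text{cost of the part of the list up to and including }c'\big]=\frac{w(A)^2+\sum_{e\in A}w_e^2}{2w(A)}\ge\frac{w(A)}2.\tag{3}$$

**Proof of Theorem 1(c).** The bound $T$ follows from Lemma 8(ii) on the all-zero instance. For the other bound we generate a random sequence of plays. At each moment one constraint is *awaited*, initially an arbitrary one.

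A stage starts with a *connecting* play of $X$ for the awaited constraint. Let $q_i^0$ and $Q_0$ be the values after this play. Fix the prices $p_i=\Lambda q_i^0/(2h_iQ_0)$ for the whole stage. Since $\sum_ih_ip_i=\Lambda/2$, we can choose a core $W$, and we await an arbitrary member of it.

Now follow *ordinary* plays. For the awaited $c$ we play $K_c$, and then we await $c'\in R_c$, chosen with probability $w_{c'}/w(R_c)$. A new stage starts once $q_i\ge2q_i^0$ for some $i$. The whole construction ends as soon as $Q\ge2^{4\ell-1}$, so $Q\le2^{4\ell}$ throughout.

Each completed stage doubles some $q_i$, so there are at most $4n\ell$ connecting plays. Since $h\ge16n\ell$, each multiplies $Q$ by at most $2^{1/(4n)}$. Together they contribute a factor of at most $2^\ell$. The ordinary plays must therefore contribute a factor of at least $2^{4\ell-1}/2^{2\ell}\ge2^\ell$.

Before an ordinary play we have $q_i<2q_i^0$ for all $i$. By (2), the play increases $Q$ by at most $16\ell Q_0\,p(K_c)/\Lambda$. Hence it increases $\ln Q$ by at most $16\ell\,w(R_c)/\Lambda$. Summing over the ordinary plays gives, for every outcome,
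$$\sum w(R_c)\ge\Lambda\ln2/16\ge\Lambda/24.$$

Fix a safe algorithm, and condition on the instances in the other components. Carry out each play at the moment when the algorithm asks for the awaited constraint at the current point $z$. That constraint is open. So by Lemma 8 all answers agree with the final instance, and the algorithm cannot stop before the last play.

After an ordinary play for $c$, all members of $R_c$ are open. Until the awaited one is evaluated at $z$, the answers do not depend on which one it is. The algorithm thus goes through $R_c$ in an order that is independent of this choice. By (3), it pays at least $w(R_c)/2$ in conditional expectation up to the next play. If there is no next play, it has to evaluate all of $R_c$.

Hence every safe algorithm has expected cost at least $\Lambda/48$ on the random instance. Averaging over the distribution of algorithms proves the claim. □

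The next example shows that these lower bounds fail for algorithms that may overshoot.

**Example 9.** Let $k$ be large. There is a variable $x$ with domain $\{0,\dots,k\}$, and there are variables $b_1,\dots,b_k$ with domain $\{0,\dots,4\ell\}$. The constraints are $f_j(x)\le b_j$ for $1\le j\le k$ and $f_0(b_1,\dots,b_k)\le x$, all of cost 1.

Take a valid pair, and suppose that constraint $j$ has rank $r$ among the constraints $1,\dots,k$. The cascade $\{b_j,x\}$ forces $p_{b_j}+p_x\ge r$. Summing gives $\Lambda\ge k(k+1)/2$, so $\mathrm{opt}=\Omega(k^2)$.

An unsafe algorithm can locate the $O(\log k)$ jumps of each of $f_1,\dots,f_k$ by binary search. After that it needs at most $k+1$ evaluations of $f_0$. Its total cost is $O(k\log^2k)$.

## 4. Application: finding the order

Lemma 6 only needs the absence of witnesses that actually occur in the run. We exploit this to learn an order and prices from such witnesses. The first step turns a core into a linear inequality for valid prices.

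Let $W\subseteq C$ be non-empty, with cascades $K_c$ such that all the sets $R_c=R(K_c)\cap W$ are non-empty. Consider the Markov chain on $W$ that moves from $c$ to $c'\in R_c$ with probability $w_{c'}/w(R_c)$. For a stationary distribution $\pi$, put
$$a_i=\sum_{c\in W:\,i\in K_c}\pi_c,\qquad b=\sum_{c\in W}\pi_c\,w(R_c).\tag{4}$$

**Lemma 10.** *Every valid pair $(\preceq^*,p^*)$ satisfies $b\le2\kappa\sum_ia_ip_i^*$.*

**Proof.** Let $e_0,\dots,e_N$ be a stationary trajectory of the chain. We form a run for $\preceq^*$, initially waiting for $e_0$. When the awaited constraint $e_r$ is removed and $r<N$, we choose the cascade $K_{e_r}$ and wait for $e_{r+1}$, which is then in the list. All other steps choose the empty set. The run ends when the awaited $e_N$ is removed.

While we wait for $e_{r+1}$, all members of $R_{e_r}$ up to $e_{r+1}$ are removed. By (3), the expected cost of the run is at least $Nb/2$. Its expected price is $N\sum_ia_ip_i^*$. Lemma 6 gives
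$$Nb/2\le T+\kappa N\sum_ia_ip_i^*.$$
Divide by $N$ and let $N\to\infty$. □

The *learner* keeps prices $p$ and an integer level $\lambda_c$ for each constraint, all initially zero. Its order lists the constraints by decreasing level, with ties broken by index. Fig. 2 shows its reaction to a witness against its current order and prices. Let $M=\log(2nT+2)$.

```
1  Set K_c := K and λ_c := λ_c + 1
2  If λ_c = m then
3      Choose r in {0,…,m−1} that is the level of no constraint
4      Set W := {e : λ_e > r} and compute the numbers a_i in (4)
5      Set σ := min{h_i/a_i : a_i > 0}
6      For all i, change p_i so that n·p_i + 1 is multiplied by 1 + σ·a_i/h_i
7      Reset all levels to 0
```
*Fig. 2. The learner processes a witness $(c,K)$.*

**Lemma 11.** *The learner can receive fewer than $m^2(nM+1)$ witnesses in total. Its prices never decrease, and they satisfy $\sum_ih_ip_i\le4\kappa M\Lambda$.*

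**Proof.** Between two resets the prices are constant and the levels only increase. So every $e$ with $\lambda_e\ge1$ satisfies
$$w(\{e'\in R(K_e):\lambda_{e'}\ge\lambda_e-1\})>p(K_e).$$
The value $r$ in line 3 exists, because one of the $m$ constraints has level $m$. For $e\in W$, every constraint of level at least $\lambda_e-1$ lies in $W$, since level $r$ is empty. Hence $W$ is a core. In particular $\sum_ia_ip_i<b$ and $b\ge1$.

If $a_i>0$, then $i$ lies in some $K_e$, and so $p_i<T$ before the update. The factors in line 6 are at most 2. Thus $np_i+1\le2^M$ at all times. Every update doubles one of these numbers, so there are at most $nM$ updates. Each is preceded by at most $m^2$ witnesses, and fewer than $m^2$ follow the last one.

Since $1+u\ge2^u$ on $[0,1]$, the bound $np_i+1\le2^M$ also gives
$$\sum_{\text{updates}}\sigma a_i\le Mh_i\qquad\text{for every }i.$$
One update increases $\sum_ih_ip_i$ by
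$$\sigma\sum_ia_i(p_i+1/n)\le\sigma(b+1)\le2\sigma b.$$
Let $p^*$ attain $\Lambda$. By Lemma 10, the total increase is at most
$$4\kappa\sum_ip_i^*\sum_{\text{updates}}\sigma a_i\le4\kappa M\Lambda.\qquad\square$$

**Proof of Theorem 2(a).** We run Fig. 1 in phases. A phase starts from the current vector $x$ with $L=C$, and uses the learner's current order and prices. Before step $t$ is carried out, we test the windows $(s,t)$. If one is bad, we give its witness to the learner and start a new phase.

The executed part of each phase has no bad window. Over all phases, variable $i$ is raised at most $h_i$ times, each time at a price not above its final price. By Lemmas 6 and 11, the total cost is at most
$$m^2(nM+1)\,T+4\kappa^2M\Lambda.\tag{5}$$

In a window $(s,t)$, step $s$ is the last occurrence of $c_s$ before $t$. So at most $m$ windows are tested per step. The sets $K_{s,t}$ can be read off from the times of the last increases. A stationary distribution of polynomial bit length can be found by linear algebra. Each number $np_i+1$ is a product of at most $nM$ rationals of polynomial bit length. The time per evaluation is therefore polynomial.

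Finally, we apply this method to the strong components in topological order. For a component $Y$, we first evaluate once each constraint with head in $Y$ that is not in $C_Y$, and raise its head if necessary. Then we run the method on $C_Y$, with the earlier variables fixed. Summing (5) and using Lemma 7 gives the first bound of the theorem.

If $h\ge m^3$, the first term of (5) for $Y$ is at most $2MhT_Y\le2M\Lambda_Y$. The total cost is then $T+O(\Lambda\log^3T)$. As $m\ge2$, we also have $h\ge4m\ge4\ell$, so Theorem 1(b) applies. □

For part (b) we use the following result of Charikar et al. [5], with the height reduction lemma as corrected in [10]. Consider a digraph on $N$ vertices with non-negative arc costs, a root, a set of terminals, and an integer $k\ge1$. For each $r\ge2$, a cheapest out-tree from the root that reaches at least $k$ terminals can be approximated within a factor $O(r^3k^{1/r})$, using $N^{O(r)}$ arithmetic operations.

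**Proof of Theorem 2(b).** We search for witnesses without evaluating any function. For a constraint $c$, add to the dependency digraph a root with a single arc to $\operatorname{hd}(c)$. Give each arc entering $i$ the cost $p_i$. For each $c'\preceq c$, add $w_{c'}$ terminals, each with arcs of cost zero from all variables in $S_{c'}$. This digraph has $O(T)$ vertices.

The cheapest tree reaching $k$ terminals costs exactly the smallest price of a cascade $K$ for $c$ with $w(\{c'\in R(K):c'\preceq c\})\ge k$. Run the approximation algorithm for all $c$ and all $k\le T$. Let $\alpha=O(r^3T^{1/r})$ be its ratio.

If it returns a tree of cost below $k$, the variables of this tree give a witness, which we pass to the learner. Otherwise $(\preceq,\alpha p)$ is valid. By Lemma 11, the second case occurs after polynomially many repetitions. By Lemma 6, the resulting order has cost at most $T+4\alpha\kappa^2M\Lambda$. The last claims follow from Theorem 1(b), taking a large constant $r$ or $r=\lceil\log T\rceil+1$. □

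## 5. Application: symmetric and regular dependencies

Example 3 shows that the order can matter greatly. The parameter $\Lambda$ also identifies schemes on which it hardly matters.

**Corollary 12.** *Suppose that each variable is the head of exactly one constraint, that all costs are 1, and that all domains are $\{0,\dots,h\}$ with $h\ge4\ell$. Let $E$ be the arc set of the dependency digraph. Every worklist algorithm has cost at most $n+h|E|$. Moreover:*

(a) *If the digraph is symmetric, then $\mathrm{opt}\ge n+h|E|/16$.*

(b) *If all in-degrees and out-degrees are equal, then $\mathrm{opt}\ge n+h|E|/(16\kappa)$.*

**Proof.** The upper bound is (1). For the lower bounds, identify each constraint with its head and consider a valid pair.

In case (a), the cascade $\{i\}$ shows that $p_i$ is at least the number of out-neighbors $j\preceq i$. Hence $\sum_ip_i\ge|E|/2$.

In case (b), let $k\ge1$ be the common degree; the case $k=0$ is trivial. Apply Lemma 10 with $W=C$ and $K_i=\{i\}$. The uniform distribution is stationary, so $k\le2\kappa\sum_ip_i/n$. Hence $\sum_ip_i\ge|E|/(2\kappa)$.

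In both cases Theorem 1(b) completes the proof. □

For the complete digraph, part (a) gives $\mathrm{opt}=\Theta(hn^2)=\Theta(dT)$. So among deterministic safe algorithms, the full product in the bound of [16] is necessary, even with one constraint per variable.
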